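# The Exact Rate of Variance-Reduced Splitting for Finding Zeroes of Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone inclusions $0\in A(x)+\frac1n\sum_iB_i(x)$ with Lipschitz components and condition number $\kappa$. Zhang, Haskell, and Ye proved one linear convergence theorem for a family of proxy update rules that includes SVRG, SAGA, and their hybrids. We give a single-loop splitting method that accepts all of these rules. If every proxy is refreshed within $m$ iterations in expectation, the mean squared error decays by the factor $1-2/(m+\sqrt{m^2+4m\kappa^2})$ per iteration. For SAGA, $m=n$ and an iteration costs one evaluation. We prove that this is exactly the minimax factor among methods with i.i.d. indices, for every $n$ and $\kappa$, when monotonicity is required only of the whole operator. When $A$ is also monotone, the exponent is optimal up to a factor $1+O(n^{-1/2})$. The leading term of the complexity under uniform sampling is therefore $\sqrt n\,\kappa\ln(1/\epsilon)$, with constant one. History-dependent sampling lowers the constant to $\pi/4$, and no method goes below $1/2$. For block-separable components, the constant one is optimal among all randomized methods.

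**Keywords:** monotone inclusion, finite sums, variance reduction, SAGA, minimax rate, lower bounds

## 1 Introduction

Convex programs, saddle-point problems, and equilibria of monotone games can all be written as the search for a zero of a monotone operator. When the model is built from data, this operator contains an average of $n$ components, and evaluating them is the main cost.

Variance-reduced algorithms such as SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014a) lower this cost by keeping an old evaluation of each component as a proxy. Balamurugan and Bach (2016) carried both algorithms over to saddle-point problems and monotone operators. Zhang, Haskell, and Ye (2022) then placed a large family of proxy update rules inside one forward-backward iteration, and their main theorem proves linear convergence for the whole family. The resulting complexity is $O((n+\kappa^2)\log(1/\epsilon))$. For $\kappa^2\ge n$, an outer Catalyst loop reduces it to $\sqrt n\kappa\log(1/\epsilon)$ times a logarithmic factor.

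Following Carmon et al. (2019), Alacaoglu and Malitsky (2022) obtained $O((n+\sqrt n\kappa)\log(1/\epsilon))$ in a single loop by pulling the iterate toward an SVRG snapshot. This is the best known order. An explicit version, whose constants were not optimized, uses about $21\sqrt n\kappa\ln(1/\epsilon)$ evaluations for large $\kappa$ (Cai et al., 2024, Theorem 4.6). These methods rely on repeated full evaluations. Single-loop analyses that include SAGA give larger bounds. In our setting, those of Beznosikov et al. (2023) and Diakonikolas (2024) scale as $n+\kappa^2$ and $n\kappa$. The residual bound of Tran-Dinh and Nguyen-Trung (2026), for a wider class of problems, scales as $n^{2/3}$.

Han et al. (2024) showed that the order $\sqrt n\kappa$ is necessary for linear-span methods under a mean-square Lipschitz condition, and Zhou (2026) gave order-optimal residual bounds without strong monotonicity. Peng et al. (2026) proved lower bounds for nonconvex minimization with individually smooth components. None of these results identifies an optimal contraction factor or leading constant.

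We first strengthen the theorem of Zhang et al. We store the point at which each proxy was computed, and weight it by the time for which the proxy is expected to stay in use. A Lyapunov function with the same weights contracts by an explicit factor that depends on the update rule only through these waiting times. SVRG, SAGA, SAGD, HSAG, and their randomized versions then all reach the order $(n+\sqrt n\kappa)\log(1/\epsilon)$ without Catalyst. SAGA does so with constant one, and with no full evaluation after initialization.

We then show that the SAGA factor cannot be improved by any method with i.i.d. indices. The lower bound makes no span assumption and treats resolvents as free. Finally, we examine what other ways of choosing the indices can gain.

Section 2 fixes the setting. Section 3 gives the algorithm and the main theorem, and Section 4 gives the lower bounds. Section 5 goes beyond uniform sampling, Section 6 treats specific algorithms, and Section 7 concludes. The proofs are collected in the Appendix.

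## 2 Preliminaries

All norms are Euclidean, and $[n]=\{1,\dots,n\}$.

**Definition 1.** A set-valued operator $F$ on $\mathbb R^d$ is *$\mu$-strongly monotone* if $\langle u-v,x-y\rangle\ge\mu\|x-y\|^2$ whenever $u\in F(x)$ and $v\in F(y)$. It is *monotone* if this holds with $\mu=0$, and *maximal monotone* if it also has no proper monotone extension.

With $B=\frac1n\sum_{i=1}^nB_i$, our problem is to find $x$ such that
$$0\in A(x)+B(x).\tag{1}$$

**Assumption 1.** There are constants $L,\mu>0$ such that:

(i) each $B_i:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz;

(ii) $A+B$ is maximal monotone and $\mu$-strongly monotone.

Problem (1) then has a unique solution $x^*$. We put $\kappa=L/\mu$. For a starting point $z_0$, we call $\hat x$ an *$\epsilon$-solution* if $\mathbb E\|\hat x-x^*\|^2\le\epsilon\|z_0-x^*\|^2$.

Zhang et al. assume (i), that $A$ is maximal monotone, and that $B$ is $\mu$-strongly monotone. We call such instances *standard*. They satisfy Assumption 1.

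A step-size $\gamma>0$ is *admissible* if $\gamma(L-\mu)<1$. In that case $(I+\gamma A)^{-1}$ is single-valued and everywhere defined. Indeed, $v\in x+\gamma A(x)$ is equivalent to
$$x=(I+\gamma(A+B))^{-1}(v+\gamma B(x)).$$
The resolvent of $A+B$ is everywhere defined and $(1+\gamma\mu)^{-1}$-Lipschitz (Bauschke and Combettes, 2011), so the right side is a contraction in $x$.

The iteration of Zhang et al. is $x_{k+1}=(I+\gamma_kA)^{-1}(x_k-\gamma_k\mathcal G_k)$, with deterministic step-sizes and an unbiased estimator $\mathcal G_k$ of $B(x_k)$. A sharper analysis of this iteration cannot remove the term $\kappa^2$. Take $A=0$ and $B_i=\mu I+\sqrt{L^2-\mu^2}\,R$, where $R$ is a quarter turn of the plane. Whatever the proxies are,
$$\|\mathbb Ex_{k+1}\|^2=(1-2\gamma_k\mu+\gamma_k^2L^2)\|\mathbb Ex_k\|^2\ge(1-\kappa^{-2})\|\mathbb Ex_k\|^2 .$$
We therefore keep their proxy update rules and change the iteration.

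## 3 Variance-reduced forward-backward-forward splitting

At iteration $k$, each component has a reference point $w_i^k$ and a proxy $\phi_i^k=B_i(w_i^k)$. Let $\bar\phi^k=\frac1n\sum_i\phi_i^k$, and let $\mathcal F_k$ be the history before the random choices of iteration $k$. A *scheme* makes two choices in each iteration:

- an index $I_k$, drawn with $\mathcal F_k$-measurable probabilities $p_i^k>0$;
- a set $\mathcal R_k\subseteq[n]$ of proxies to refresh, which may depend on $I_k$, on the history, and on further randomness.

**Assumption 2.** There are constants $m_1,m_2$ and nonnegative $\mathcal F_k$-measurable numbers $\tau_i^k$ with the following properties. Both $\tau_i^k$ and
$$\sigma_i^k\triangleq\mathbb E\big[\tau_i^{k+1}\,\mathbb I(i\notin\mathcal R_k)\mid\mathcal F_k\big]$$
are known at the start of iteration $k$, and for all $i$ and $k$:

- (2.1) $\ \tau_i^k\ge\dfrac1{np_i^k}+\sigma_i^k$;
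- (2.2) $\ \frac1n\sum_j\tau_j^k\le m_1$ and $np_i^k\tau_i^k\le m_2$.

Under uniform sampling, (2.1) holds with equality when $\tau_i^k$ is the conditional expected number of iterations, counting the current one, until proxy $i$ is refreshed. If these waiting times are at most $m$, we may take $m_1=m_2=m$. This one condition covers both epoch-based and randomized updates. Unlike the abstract condition of Zhang et al., it requires the proxies to be past evaluations. Section 6 verifies it for all the algorithms to which they apply their main theorem.

Let $r$ be the positive root of $m_1\kappa^2r^2+m_2r=1$, and define
$$r=\frac{2}{m_2+\sqrt{m_2^2+4m_1\kappa^2}},\qquad\lambda\triangleq1-r,\qquad\eta\triangleq\frac r\mu.\tag{2}$$
Assumption 2 forces $m_2\ge1$, so $0<r<1$. The weights and step-sizes are
$$a_k\triangleq2-\frac1{nm_1}\sum_i\tau_i^k,\qquad\alpha_i^k\triangleq\frac{\lambda\tau_i^k-\sigma_i^k}{nm_1},\qquad s_k\triangleq\lambda a_k+\sum_i\alpha_i^k,\qquad\gamma_k\triangleq\frac\eta{s_k}.$$

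**Algorithm 1.** Given $z_0$, set $w_i^0=z_0$ and $\phi_i^0=B_i(z_0)$ for all $i$. For $k=0,1,\dots$:

1. Compute
$$x_k=(I+\gamma_kA)^{-1}\Big(\frac{\lambda a_kz_k+\sum_i\alpha_i^kw_i^k}{s_k}-\gamma_k\bar\phi^k\Big).$$
2. Draw $I_k$ and $\mathcal R_k$, and set
$$\Delta_k=\frac{B_{I_k}(x_k)-\phi_{I_k}^k}{np_{I_k}^k},\qquad z_{k+1}=x_k-\frac{\eta}{a_{k+1}}\Delta_k.$$
3. Set $(w_i^{k+1},\phi_i^{k+1})=(x_k,B_i(x_k))$ for $i\in\mathcal R_k$, and keep the other pairs.

The output after $k$ iterations is $\hat x_k=\frac12\big(a_kz_k+\frac1{nm_1}\sum_i\tau_i^kw_i^k\big)$.

The correction in step 2 goes back to Tseng (2000). The closest earlier method is the variance-reduced forward-backward-forward method of Alacaoglu and Malitsky (2022), from which we take the pull toward a reference point. Averaging a table of stored points appears in Finito (Defazio et al., 2014b). The new ingredient is the weighting by waiting times.

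The first lemma shows that the weights dominate the second moment of the correction.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Then $a_k\ge1$, $\alpha_i^k>0$, $\gamma_k$ is admissible, and*
$$\mathbb E[\Delta_k\mid\mathcal F_k]=B(x_k)-\bar\phi^k,\qquad\eta^2\,\mathbb E[\|\Delta_k\|^2\mid\mathcal F_k]\le\sum_i\alpha_i^k\|x_k-w_i^k\|^2.$$

This bound involves distances between iterates, not distances to $x^*$. The pull in step 1 produces the same terms with the opposite sign, so they cancel in the next lemma. Write $e_k(y)\triangleq\|y-x^*\|^2-\|x_k-x^*\|^2$.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Then, for all $k\ge0$,*
$$\mathbb E[a_{k+1}e_k(z_{k+1})\mid\mathcal F_k]\le\lambda a_ke_k(z_k)+\sum_i\alpha_i^ke_k(w_i^k)-2r\|x_k-x^*\|^2.$$

Our Lyapunov function uses the weights of the output:
$$\mathcal L_k\triangleq\frac12\Big(a_k\|z_k-x^*\|^2+\frac1{nm_1}\sum_i\tau_i^k\|w_i^k-x^*\|^2\Big).$$

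**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Then Algorithm 1 satisfies $\mathbb E[\mathcal L_{k+1}\mid\mathcal F_k]\le\lambda\mathcal L_k$ and*
$$\mathbb E\|\hat x_k-x^*\|^2\le\Big(1-\frac{2}{m_2+\sqrt{m_2^2+4m_1\kappa^2}}\Big)^k\|z_0-x^*\|^2,\qquad\forall k\ge0.\tag{3}$$
*In particular, $\lceil(m_2+\kappa\sqrt{m_1})\ln(1/\epsilon)\rceil$ iterations give an $\epsilon$-solution. Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\|\hat x_k-x^*\|^2\le\delta^{-1}\lambda^k\|z_0-x^*\|^2$ for all $k$ simultaneously.*

The most important case is SAGA, where $I_k$ is uniform and $\mathcal R_k=\{I_k\}$. Here $\tau_i^k=m_1=m_2=n$ and $\sigma_i^k=n-1$, so $r$ equals
$$r_*\triangleq\frac2{n+\sqrt{n^2+4n\kappa^2}}.$$
With $\bar w^k=\frac1n\sum_iw_i^k$, $s=1+\frac1n-2r_*$, and $\gamma=r_*/(\mu s)$, Algorithm 1 becomes
$$\begin{aligned}x_k&=(I+\gamma A)^{-1}\Big(\frac{(1-r_*)z_k+(\frac1n-r_*)\bar w^k}{s}-\gamma\bar\phi^k\Big),\\ z_{k+1}&=x_k-\frac{r_*}\mu\big(B_{I_k}(x_k)-\phi^k_{I_k}\big),\qquad\hat x_k=\tfrac12(z_k+\bar w^k).\end{aligned}\tag{4}$$
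Each iteration uses one component evaluation and one resolvent.

## 4 Optimality of the rate

A *method* starts from $z_0=0$ and is given $n,L,\mu$ and the initial proxies $B_i(0)$. It proceeds in rounds. In round $t$, a set $\Omega_t\subseteq[n]$ is selected. The method submits one or more points for each $i\in\Omega_t$, and then receives the values of $B_i$ at those points. The round costs $|\Omega_t|$.

Between rounds, the method may evaluate $(I+\gamma A)^{-1}$ for admissible $\gamma$ at no cost. Its choices and its output $\hat x$ are arbitrary measurable functions of earlier answers and of random numbers independent of the instance. The total number of calls is bounded by some $T$, which may be arbitrarily large but does not depend on the dimension.

We consider three sampling models.

- **I.i.d. sampling.** There are $N$ rounds, with $\Omega_t=\{I_t\}$ and the $I_t$ drawn independently from any fixed distribution.
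- **Uniform sampling.** The method chooses $|\Omega_t|$, and $\Omega_t$ is a fresh uniformly random set of that size. The expected cost is at most $N$.
- **Arbitrary sampling.** The method chooses $\Omega_t$ freely. The expected cost is at most $N$.

Uniform sampling allows full evaluations. It contains GD, SVRG, SAGA, their Catalyst versions, and the uniformly sampled methods of Alacaoglu and Malitsky.

Put $q\triangleq\sqrt{1-nr_*}\in(0,1)$. The equation for $r_*$ gives $q=\sqrt n\kappa r_*$, and hence
$$q^{-1}-q=\sqrt n/\kappa.\tag{5}$$

**Theorem 5.** *Let $n,T\ge1$ and $L,\mu,\delta>0$. There are a dimension $d$ and a distribution over instances satisfying Assumption 1, all with $\|x^*\|=1$, such that for every $N$ and every method making at most $T$ calls,*
$$\mathbb E\|\hat x-x^*\|^2+\delta\ \ge\ \begin{cases}q^2(1-r_*)^N&\text{under i.i.d. sampling},\\ q^{2+2N/n}&\text{under uniform sampling},\\ q^{4+4N/n}&\text{under arbitrary sampling}.\end{cases}$$
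*Expectations, including the expected cost, are over the instance and the method. If $\kappa>1$, the same holds for standard instances with $A=0$, with $\kappa$ replaced by $\kappa_0\triangleq(\kappa-1)/(1+n^{-1/2})$ in $r_*$ and $q$.*

Let $\mathcal E_N$ be the infimum, over methods with i.i.d. sampling, of the worst value of $\mathbb E\|\hat x-x^*\|^2/\|x^*\|^2$ under Assumption 1 in any dimension. Theorems 4 and 5 immediately give the following.

**Corollary 6.** *For all $n\ge1$, $\kappa>0$, and $N\ge0$,*
$$(1-nr_*)(1-r_*)^N\le\mathcal E_N\le(1-r_*)^N.$$
*Hence $\lim_{N\to\infty}\mathcal E_N^{1/N}=1-r_*$, and iteration (4) attains this factor.*

Since $nr_*\le\sqrt n/\kappa$, the two bounds nearly coincide at every $N$ when the problem is ill-conditioned.

Little is lost on standard instances. The function $\kappa\mapsto1/r_*(\kappa)$ is $\sqrt n$-Lipschitz and is at least $\max\{n,\sqrt n\kappa\}$. Since $\kappa-\kappa_0\le1+\kappa/\sqrt n$,
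$$\frac1{r_*(\kappa_0)}\ge\Big(1-\frac2{\sqrt n}\Big)\frac1{r_*(\kappa)}\qquad\text{for all }\kappa>1 .$$

Theorem 5 also fixes the leading constant. By (5), $\ln q^{-2}\le q^{-1}-q=\sqrt n/\kappa$. An $\epsilon$-solution therefore costs at least
$$\sqrt n\kappa\ln(1/\epsilon)-n\quad\text{(uniform sampling)},\qquad\tfrac12\sqrt n\kappa\ln(1/\epsilon)-n\quad\text{(arbitrary sampling)},\tag{6}$$
with $\kappa_0$ in place of $\kappa$ on standard instances. Iteration (4) costs at most $\lceil(n+\sqrt n\kappa)\ln(1/\epsilon)\rceil$. As $n\to\infty$ and $\kappa/\sqrt n\to\infty$, the optimal cost under uniform sampling is thus $(1+o(1))\sqrt n\kappa\ln(1/\epsilon)$ on both classes, uniformly in $\epsilon\le1/2$.

## 5 Beyond uniform sampling

The restriction on sampling in Corollary 6 cannot be dropped. We show this with the two-choice rule from load balancing (Azar et al., 1999).

Keep the indices in a list, initially in any order. In each iteration, draw two independent uniform positions and let $I_k$ be the index at the later one. Set $\mathcal R_k=\{I_k\}$ and move $I_k$ to the front. We call this scheme *two-choice SAGA*. It uses one evaluation per iteration, although its weighted sums need more arithmetic than (4).

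**Theorem 7.** *Two-choice SAGA satisfies Assumption 2 with $m_1=\frac{\pi^2}{16}n+\frac{1+\ln n}2$ and $m_2=n$. Under Assumption 1, it finds an $\epsilon$-solution at cost at most*
$$\Big\lceil\Big(n+\kappa\sqrt{\tfrac{\pi^2}{16}n+\tfrac{1+\ln n}2}\Big)\ln(1/\epsilon)\Big\rceil.$$

The leading constant is $\pi/4$. By (6), for large $n$ and $\kappa/\sqrt n$ this scheme has a strictly smaller worst-case cost than every method with uniform sampling.

For one natural class, no choice of indices lowers the constant. Split $x$ into blocks $x^{(1)},\dots,x^{(n)}$. Call an instance *block-separable* if Assumption 1(ii) holds and each $B_i$ depends only on $x^{(i)}$ and is $\sqrt nL$-Lipschitz. With this scaling, $L$ is a mean-square Lipschitz constant of the components. Splitting a matrix by columns gives an example.

**Theorem 8.** *On block-separable instances the following hold.*

*(i) In (4), replace $\bar w^k$ by the vector $\tilde w^k$ whose $i$th block is that of $w_i^k$. Then $\mathbb E\|\hat x_k-x^*\|^2\le(1-r_*)^k\|z_0-x^*\|^2$.*

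*(ii) Every method with arbitrary sampling and expected cost at most $N$ has worst-case relative mean squared error at least $q^{2+2N/n}$.*

*The optimal cost of an $\epsilon$-solution over all randomized methods therefore lies between $\sqrt n\kappa\ln(1/\epsilon)-n$ and $\lceil(n+\sqrt n\kappa)\ln(1/\epsilon)\rceil$.*

## 6 Examples

We now check Assumption 2 for the remaining schemes of Zhang et al., with uniform $I_k$ and $m_1=m_2=m$. We use two constructions.

**(a) Random refreshes.** Suppose proxy $i$ is refreshed with a known conditional probability $\theta_i^k\ge\theta>0$. Take $\tau_i^k=1/\theta$. Then $\sigma_i^k=(1-\theta_i^k)/\theta\le\tau_i^k-1$.

**(b) Epochs.** Suppose proxy $i$ is refreshed in the last iteration of each epoch. Let $\tau_i^k$ be the number of iterations left in the epoch, including the current one. Then $\sigma_i^k=\tau_i^k-1$.

### 6.1 GD

Here $\mathcal R_k=[n]$, and (a) gives $m=1$. For $n=1$ and $k\ge2$, Algorithm 1 reads
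$$x_k=(I+\gamma A)^{-1}\big(x_{k-1}-\gamma B(x_{k-1})-\gamma\lambda(B(x_{k-1})-B(x_{k-2}))\big).$$
This is the operator extrapolation method of Kotsalis et al. (2022), a weighted form of the reflected method of Malitsky and Tam (2020).

### 6.2 SVRG and SVRG-rand

For SVRG with possibly unequal epochs of length at most $\bar m$, (b) gives $m=\bar m$. SVRG-rand refreshes all proxies with probability $\theta_k$, and (a) gives $m=1/\inf_k\theta_k$. Both schemes have a single reference point and need $O(d)$ memory.

### 6.3 SAGD

SAGD (Bibi et al., 2018) refreshes all proxies with probability $\beta$, and only proxy $I_k$ otherwise. Construction (a) gives $1/m=\beta+(1-\beta)/n$.

### 6.4 HSAG and SAGA+SVRG-rand

These schemes use SAGA updates on a subset of the indices, to which we apply (a) with $\theta=1/n$. On the other indices, HSAG (Reddi et al., 2015) uses epochs, and (b) gives $m=\max\{n,\bar m\}$. SAGA+SVRG-rand uses random refreshes there, and (a) gives $m=\max\{n,1/\inf_k\theta_k\}$.

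### 6.5 Summary

Table 1 uses epochs of length $n$ and $\theta_k=\beta=1/n$. Schemes that store a table of proxies now also store the reference points, which doubles their memory.

| Scheme | Zhang et al. | Zhang et al. with Catalyst ($\kappa^2\ge n$) | Theorem 4 |
|---|---|---|---|
| GD | $O(n\kappa^2)$ | $\tilde O(n\kappa)$ | $n(1+\kappa)$ |
| SAGA | $O(n+\kappa^2)$ | $\tilde O(\sqrt n\kappa)$ | $n+\sqrt n\kappa$ |
| SAGD | $O(n+\kappa^2)$ | $\tilde O(\sqrt n\kappa)$ | $2(n+\sqrt n\kappa)$ |
| SVRG, SVRG-rand | $O(n+\kappa^2)$ | $\tilde O(\sqrt n\kappa)$ | $3(n+\sqrt n\kappa)$ |
| HSAG, SAGA+SVRG-rand | $O(n+\kappa^2)$ | $\tilde O(\sqrt n\kappa)$ | $3(n+\sqrt n\kappa)$ |

*Table 1: Bounds on the expected number of evaluations per unit of $\ln(1/\epsilon)$, apart from initialization and rounding.*

## 7 Conclusion and future work

Weighting reference points by waiting times gives one explicit linear rate for a broad family of variance-reduced methods. For SAGA, this rate is the exact minimax rate under i.i.d. sampling.

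Two questions on optimality remain open. For general Lipschitz components and arbitrary sampling, we have only located the optimal leading constant in $[1/2,\pi/4]$. For standard instances with fixed $n$, our bounds leave the gap between $\kappa_0$ and $\kappa$. Asynchronous updates and biased estimators also lie outside our analysis.

## References

A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

Y. Azar, A. Broder, A. Karlin, and E. Upfal. Balanced allocations. *SIAM J. Comput.*, 29(1), 1999.

P. Balamurugan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NIPS*, 2016.

H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

A. Beznosikov, E. Gorbunov, H. Berard, and N. Loizou. Stochastic gradient descent-ascent: Unified theory and new efficient methods. *AISTATS*, 2023.

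A. Bibi, A. Sailanbayev, B. Ghanem, R. Gower, and P. Richtárik. Improving SAGA via a probabilistic interpolation with gradient descent. arXiv:1806.05633, 2018.

X. Cai, A. Alacaoglu, and J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. *ICLR*, 2024.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014a.

A. Defazio, T. Caetano, and J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. *ICML*, 2014b.

J. Diakonikolas. A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv:2411.00979, 2024.

Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 25(2), 2024.

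R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. *SIAM J. Optim.*, 32(3), 2022.

G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 171, 2018.

Y. Malitsky and M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 30(2), 2020.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

S. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola. On variance reduction in stochastic gradient descent and its asynchronous variants. *NIPS*, 2015.

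Q. Tran-Dinh and N. Nguyen-Trung. Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions. arXiv:2603.15576, 2026.

P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 38(2), 2000.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

X. Zhang, W. B. Haskell, and Z. Ye. A unifying framework for variance-reduced algorithms for findings zeroes of monotone operators. *JMLR*, 23(60), 2022. arXiv:1906.09437.

Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

## Appendix A. Proofs for Section 3 (variance-reduced splitting)

### A.1 Proof of Lemma 2 (weights and second moment)

The bound $a_k\ge1$ follows from (2.2). By (2.1), (2.2), and the equation for $r$,
$$\lambda\tau_i^k-\sigma_i^k\ge\frac1{np_i^k}-r\tau_i^k\ge\frac{1-rm_2}{np_i^k}=\frac{m_1\eta^2L^2}{np_i^k}.$$
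Thus $\alpha_i^k\ge\eta^2L^2/(n^2p_i^k)$. Since $\sum_i1/p_i^k\ge n^2$, we get
$$s_k+\eta\mu=s_k+r\ge1+\eta^2L^2>\eta L,$$
which is $\gamma_k(L-\mu)<1$.

The point $x_k$ is $\mathcal F_k$-measurable, so averaging over $I_k$ gives the formula for the mean of $\Delta_k$. It also gives
$$\eta^2\,\mathbb E[\|\Delta_k\|^2\mid\mathcal F_k]=\sum_i\frac{\eta^2}{n^2p_i^k}\|B_i(x_k)-B_i(w_i^k)\|^2\le\sum_i\alpha_i^k\|x_k-w_i^k\|^2.\qquad∎$$

### A.2 Proof of Lemma 3 (one-step expected error)

By step 1, there is $g\in A(x_k)$ with
$$\lambda a_k(x_k-z_k)+\sum_i\alpha_i^k(x_k-w_i^k)+\eta(g+\bar\phi^k)=0.$$
Lemma 2 therefore gives
$$\eta\,\mathbb E[\Delta_k\mid\mathcal F_k]=\eta(g+B(x_k))+\lambda a_k(x_k-z_k)+\sum_i\alpha_i^k(x_k-w_i^k).$$
Take the inner product with $2(x_k-x^*)$. Use strong monotonicity of $A+B$, the relation $\eta\mu=r$, and the identity $2\langle x_k-y,x_k-x^*\rangle=\|x_k-y\|^2-e_k(y)$. After dropping $\lambda a_k\|x_k-z_k\|^2\ge0$, we obtain
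$$\begin{aligned}2\eta\,\mathbb E[\langle\Delta_k,x_k-x^*\rangle\mid\mathcal F_k]\ge{}&2r\|x_k-x^*\|^2-\lambda a_ke_k(z_k)\\&+\sum_i\alpha_i^k\big(\|x_k-w_i^k\|^2-e_k(w_i^k)\big).\end{aligned}\tag{7}$$
By step 2 and $a_{k+1}\ge1$,
$$a_{k+1}e_k(z_{k+1})\le-2\eta\langle\Delta_k,x_k-x^*\rangle+\eta^2\|\Delta_k\|^2.$$
Take conditional expectations and insert (7) and Lemma 2. The terms $\alpha_i^k\|x_k-w_i^k\|^2$ cancel, which proves the claim. ∎

### A.3 Proof of Theorem 4 (linear convergence rate)

Write $X=\|x_k-x^*\|^2$. The weights in $\mathcal L_j$ sum to one, so for every $j$,
$$2(\mathcal L_j-X)=a_je_k(z_j)+\frac1{nm_1}\sum_i\tau_i^je_k(w_i^j).\tag{8}$$
Since $e_k(x_k)=0$, step 3 gives $e_k(w_i^{k+1})=\mathbb I(i\notin\mathcal R_k)e_k(w_i^k)$. Hence
$$\mathbb E[\tau_i^{k+1}e_k(w_i^{k+1})\mid\mathcal F_k]=\sigma_i^ke_k(w_i^k).$$
Divide by $nm_1$, sum over $i$, and add Lemma 3. Because $\alpha_i^k+\sigma_i^k/(nm_1)=\lambda\tau_i^k/(nm_1)$, identity (8) for $j=k+1$ and $j=k$ yields
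$$2\big(\mathbb E[\mathcal L_{k+1}\mid\mathcal F_k]-X\big)\le2\lambda(\mathcal L_k-X)-2rX=2\lambda\mathcal L_k-2X.$$
This is the contraction.

Convexity gives $\|\hat x_k-x^*\|^2\le\mathcal L_k$, and $\mathcal L_0=\|z_0-x^*\|^2$, so (3) follows. The iteration count follows from $1-r\le e^{-r}$ and $1/r\le m_2+\kappa\sqrt{m_1}$. The last claim is the maximal inequality for the nonnegative supermartingale $\lambda^{-k}\mathcal L_k$. ∎

## Appendix B. Proofs for Section 4 (lower bounds)

We use a chain with a geometrically decaying solution, as in Nesterov (2004), and random hidden directions, as in Woodworth and Srebro (2016). Three features keep the constants exact. The chain is spread over an $n$-ary tree. Only the forward half of a skew-symmetric coupling is divided among the components. The directions are hidden by a logarithmic cutoff, a classical device in analysis, which changes the constants by an arbitrarily small amount.

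### B.1 The hard instances

Fix $\mu'>\mu$ and $c>0$. In the general case we require $c\sqrt n<L$. In the standard case we require $\mu'+c(1+\sqrt n)<L$. The number $\kappa'\triangleq c\sqrt n/\mu'$ can be taken arbitrarily close to $\kappa$ in the first case and to $\kappa_0$ in the second.

The bounds in Theorem 5 are continuous in $\kappa$, uniformly in $N\ge0$. It therefore suffices to prove them with $q$ and $r_*$ computed from $\kappa'$, and we use these values in the rest of Appendix B. Equation (5) becomes $q^{-1}-q=\mu'/c$.

Let $\mathcal V$ be the set of words over $[n]$ of length at most $K\ge1$, including the empty word $\varnothing$. An *edge* is a pair $e=(v,vi)$ of words in $\mathcal V$. Take $\mathbb R^d=\bigoplus_{v\in\mathcal V}\mathbb R^{d_0}$. Let the vectors $u_v$ be independent, with $u_v$ uniform on the unit sphere of block $v$. Let $\mathcal U$ be their span, and let $h(x)$ be the distance from $x$ to $\mathcal U$.

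For edge weights $\chi_e\in[0,1]$, define
$$S_i(\chi)=\sum_{v:\,|v|<K}\chi_{(v,vi)}\,u_{vi}u_v^\top,\qquad S(\chi)=\frac1{\sqrt n}\sum_iS_i(\chi).$$
The $S_i(\chi)$ have norm at most one and mutually orthogonal ranges. Hence $\|S(\chi)\|\le1$.

For $e=(v,vi)$, put $\xi_e(x)=(\langle u_v,x\rangle,\langle u_{vi},x\rangle)$ and $\nu_e(x)=\|\xi_e(x)\|$. Given $\omega>0$, and with $\ln0=-\infty$, set
$$\chi_e(x)=\begin{cases}1,&\nu_e(x)\ge h(x),\\ \max\{0,\,1+\omega\ln(\nu_e(x)/h(x))\},&\nu_e(x)<h(x).\end{cases}$$
For a positive multiple $b$ of $u_\varnothing$, define
$$\tilde A(x)=\mu'x+cS(\chi(x))^\top x-b,\qquad\tilde B_i(x)=-c\sqrt n\,S_i(\chi(x))x.$$
The general instance is $A=\tilde A$, $B_i=\tilde B_i$. The standard instance is $A=0$, $B_i=\tilde A+\tilde B_i$. In both cases,
$$(A+B)(x)=\mu'x+c\big(S(\chi(x))^\top-S(\chi(x))\big)x-b.$$
An edge enters these operators only through a fixed linear function of $\chi_e(x)\xi_e(x)$. In particular,
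$$\text{edge }e\text{ contributes nothing at }x\text{ if }\nu_e(x)\le\exp(-1/\omega)\,h(x).\tag{9}$$

Finally, let $f_j=n^{-j/2}\sum_{|v|=j}u_v$ and $y=\sqrt{1-q^2}\sum_{j=0}^Kq^jf_j$. The $f_j$ are orthonormal.

**Lemma 9.** *For each $K$ and all sufficiently small $\omega$, independently of $d_0$, both instances satisfy Assumption 1 and the second is standard. The length of $b$ can be chosen deterministically so that $x^*\in\mathcal U$, $\|x^*\|=1$, and $\|x^*-y\|\to0$ as $K\to\infty$, uniformly in $\omega$ and $d_0$.*

**Proof.** We claim that for any $x,x'$ and any edge $e$, there is $\bar\chi_e\in[0,1]$ such that
$$\|\chi_e(x)\xi_e(x)-\chi_e(x')\xi_e(x')-\bar\chi_e\xi_e(x-x')\|\le2\omega\|x-x'\|.\tag{10}$$
By symmetry, assume $\nu_e(x')\le\nu_e(x)$, and take $\bar\chi_e=\chi_e(x)$. The left side equals $|\chi_e(x)-\chi_e(x')|\,\nu_e(x')$, so we may assume $\nu_e(x')>0$. At both points we then have
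$$\chi_e=\max\{0,\,1+\omega\ln\nu_e-\omega\ln\max\{\nu_e,h\}\}.$$
The functions $\nu_e$ and $\max\{\nu_e,h\}$ are 1-Lipschitz, and their values at both points are at least $\nu_e(x')$. Each logarithm therefore changes by at most $\|x-x'\|/\nu_e(x')$. This proves (10).

It follows that $\tilde A(x)-\tilde A(x')$ and $\tilde B_i(x)-\tilde B_i(x')$ equal
$$(\mu'I+cS(\bar\chi)^\top)(x-x')\qquad\text{and}\qquad-c\sqrt nS_i(\bar\chi)(x-x')$$
up to errors of norm at most $C\omega\|x-x'\|$, where $C$ depends only on $n,K,c$. The matrix $S(\bar\chi)^\top-S(\bar\chi)$ is skew-symmetric, so $A+B$ is $(\mu'-2C\omega)$-strongly monotone. The Lipschitz constant of $B_i$ is at most $c\sqrt n+C\omega$ in the general case, and at most $\mu'+c(1+\sqrt n)+2C\omega$ in the standard case. For small $\omega$ these give the constants $\mu$ and $L$. A continuous, everywhere defined monotone operator is maximal, so the first claim holds.

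On $\mathcal U$ we have $h=0$, so all weights equal one. There $(A+B)(x)=Mx-b$, where $M=\mu'I+c(S^\top-S)$ maps $\mathcal U$ onto itself and $\|M^{-1}\|\le1/\mu'$. Hence $x^*=M^{-1}b\in\mathcal U$.

With $f_{-1}=f_{K+1}=0$, we have $Sf_j=f_{j+1}$ and $S^\top f_j=f_{j-1}$. Using $\mu'+cq=c/q$,
$$My=\sqrt{1-q^2}\,\big((c/q)f_0-cq^{K+1}f_K\big).$$
For $b=\sqrt{1-q^2}\,(c/q)u_\varnothing$, this gives $\|x^*-y\|\le cq^{K+1}/\mu'$. Since $\|y\|^2=1-q^{2K+2}$, rescaling $b$ by a factor that tends to one as $K\to\infty$ makes $\|x^*\|=1$. ∎

### B.2 The undiscovered directions stay hidden

Define the *discovered* words by $D_0=\{\varnothing\}$ and
$$D_t=D_{t-1}\cup\{vi\in\mathcal V:v\in D_{t-1},\ i\in\Omega_t\}.$$
Each $D_t$ is closed under taking prefixes. Let $D$ denote the current set, updated at the end of each round. Fix
$$0<\zeta\le2^{-1/2}(1+\kappa')^{-K}\exp(-1/\omega).$$
Call a point $x$ *blind* if $|\langle x,u_v\rangle|\le\zeta h(x)$ for every $v\notin D$.

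**Lemma 10.** *For $d_0>T$, the output of any method making at most $T$ calls is blind with probability at least $1-(1+\zeta^{-2})|\mathcal V|(T+1)/(d_0-T)$.*

**Proof.** *Step 1: the form of the answers.* Every answer at a point $x$ has the form
$$\beta x+\sum_v\beta_vu_v,\tag{11}$$
where the coefficients are determined by the type of call, by $\|x\|$, and by the numbers $\langle x,u_v\rangle$. For component evaluations this is clear, with $\beta\in\{0,\mu'\}$. In the standard case the resolvent is the identity. In the general case, $x'=(I+\gamma\tilde A)^{-1}x$ satisfies
$$(1+\gamma\mu')x'=x+\gamma b-\gamma cS(\chi(x'))^\top x'.\tag{12}$$
We take $\beta=1/(1+\gamma\mu')$, and note that $h(x')=\beta h(x)$. The coordinates of $x'$ in $\mathcal U$ are then the unique solution of a system whose data are $h(x)$ and the coordinates of $x$ in $\mathcal U$.

*Step 2: blind queries.* We show that if $x$ is blind when it is submitted, then $\beta_v=0$ for every word that is still undiscovered when the answer arrives.

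Consider an evaluation of $B_i$ in round $t$. An edge whose parent is outside $D_{t-1}$ has both ends outside $D_{t-1}$. It therefore has $\nu_e(x)\le\sqrt2\zeta h(x)$, and contributes nothing by (9). Each remaining edge has its parent $v$ in $D_{t-1}$. It contributes to $S^\top x$ only along $u_v$, and to $S_ix$ only along $u_{vi}$. Both words lie in $D_t$.

Now consider a resolvent call. For $v\notin D$, equation (12) gives
$$|\langle x',u_v\rangle|\le\zeta h(x')+\kappa'\max_i|\langle x',u_{vi}\rangle|,$$
where the maximum is absent if $|v|=K$. Induction from the longest words gives $|\langle x',u_v\rangle|\le(1+\kappa')^K\zeta h(x')$ for all $v\notin D$. By (9), edges with an undiscovered parent contribute nothing at $x'$. Equation (12) then shows that $\beta_v=0$ for $v\notin D$.

*Step 3: a simulated run.* Run the method, with the same random numbers, against a simulator that deletes the undiscovered terms from (11). Stop it after at most $T$ calls, and treat the output as one more submitted point. By Step 2, if all points of the simulated run are blind, it coincides with the true run.

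By Step 1, the simulator needs only the discovered vectors and the inner products of the submitted points with all the $u_v$. The initial proxies depend only on $u_\varnothing$. An undiscovered vector is thus observed only through adaptively chosen linear measurements. By induction on the measurements, the undiscovered vectors remain conditionally independent, and each is uniform on the intersection of its sphere with the affine subspace given by its measurements.

Fix $v$, and apply Gram–Schmidt to block $v$ of the successive submitted points. This gives vectors $g_1,g_2,\dots$, each of norm one or zero. Suppose $v$ is undiscovered when the $j$th point is submitted. Given the earlier information, the part of $u_v$ orthogonal to $g_1,\dots,g_{j-1}$ is rotation invariant in a space of dimension at least $d_0-T$. The conditional mean of $\langle g_j,u_v\rangle^2$ is therefore at most $1/(d_0-T)$.

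Sum over all such pairs $(v,j)$ and apply Markov's inequality. With the probability stated in the lemma, the sum of these squared inner products is at most $\zeta^2/(1+\zeta^2)$. On this event, let $x$ be submitted while $v\notin D$, and let $x^{[v]}$ be its block $v$. The Cauchy–Schwarz inequality gives
$$\langle x,u_v\rangle^2\le\frac{\zeta^2}{1+\zeta^2}\|x^{[v]}\|^2\le\frac{\zeta^2}{1+\zeta^2}\big(\langle x,u_v\rangle^2+h(x)^2\big).$$
Rearranging shows that $x$ is blind. ∎

### B.3 The mass of the undiscovered words

Let $P$ be the orthogonal projection onto $\operatorname{span}\{u_v:v\notin D\}$ at the end of the true run.

**Lemma 11.** *In each sampling model, $\mathbb E\|Py\|^2+q^{2K+2}$ is at least the corresponding right side in Theorem 5.*

**Proof.** Let $\ell_1,\ell_2,\dots$ be i.i.d. uniform letters, independent of the instance and the run. Put $J_0=0$ and
$$J_t=J_{t-1}+\mathbb I(\ell_{J_{t-1}+1}\in\Omega_t),$$
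and let $J$ be the final value. By induction on $t$, for $j\le K$ the word $\ell_1\cdots\ell_j$ lies in $D_t$ exactly when $j\le J_t$. Hence
$$\mathbb E\|Py\|^2=(1-q^2)\,\mathbb E\sum_{J<j\le K}q^{2j}\ge\mathbb E\,q^{2J+2}-q^{2K+2}.$$
It remains to bound $\mathbb E\,q^{2J+2}$ from below.

*I.i.d. sampling.* Let $(p_i)$ be the sampling distribution. The waiting times between increases of $J_t$ are i.i.d., and each exceeds $t$ with probability $\frac1n\sum_i(1-p_i)^t$. After $t$ unsuccessful rounds, the probability of an increase is
$$\frac{\sum_ip_i(1-p_i)^t}{\sum_i(1-p_i)^t}\le\frac1n.$$
This is Chebyshev's sum inequality, since $p_i$ and $(1-p_i)^t$ are oppositely ordered. Therefore
$$\mathbb E\,q^{2J_t}\ge\Big(1-\frac{1-q^2}n\Big)\mathbb E\,q^{2J_{t-1}}=(1-r_*)\,\mathbb E\,q^{2J_{t-1}},$$
and the first bound follows.

*Uniform sampling.* Given the past and $|\Omega_t|$, the probability of an increase in round $t$ is $|\Omega_t|/n$. Thus $\mathbb EJ\le N/n$, and Jensen's inequality gives the second bound.

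*Arbitrary sampling.* Condition on the run, and let $N'$ be its cost. List the elements of $\Omega_1,\Omega_2,\dots$ in one sequence of length $N'$, and continue it with $1,\dots,n,1,\dots,n,\dots$. Put $t_0=0$, and let $t_j$ be the first position after $t_{j-1}$ that holds $\ell_j$.

Given $\ell_1,\dots,\ell_{j-1}$, the $n$ possible letters give $n$ distinct positive values of $t_j-t_{j-1}$. Its conditional mean is therefore at least $(n+1)/2$. The bounded stopping time $j^*=\min\{j:t_j>N'\}$ satisfies $J+1\le j^*$ and $t_{j^*}\le N'+n$. Optional stopping gives
$$\mathbb E[J+1\mid\text{run}]\le\frac{2(N'+n)}{n+1}\le2+\frac{2N'}n.$$
Take expectations and apply Jensen's inequality to obtain the third bound. ∎

### B.4 Proof of Theorem 5 (lower bounds)

Suppose $\hat x$ is blind, and put $\zeta'=\zeta\sqrt{|\mathcal V|}$. Then $\|P\hat x\|\le\zeta'h(\hat x)$. Since $x^*\in\mathcal U$, we also have $\|\hat x-x^*\|^2\ge\|P(\hat x-x^*)\|^2+h(\hat x)^2$. Hence
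$$\|Px^*\|\le\|P(\hat x-x^*)\|+\zeta'h(\hat x)\le\sqrt{1+\zeta'^2}\,\|\hat x-x^*\|.$$
Both $x^*$ and $y$ have norm at most one, so $1\ge\|Px^*\|^2\ge\|Py\|^2-2\|x^*-y\|$. It follows that
$$\mathbb E\|\hat x-x^*\|^2\ge\mathbb E\|Py\|^2-2\|x^*-y\|-\zeta'^2-\mathbb P(\hat x\text{ is not blind}).$$

We choose the parameters in the following order:

1. Choose $K$ so that $q^{2K+2}+2\|x^*-y\|\le\delta/3$.
2. Choose $\omega$ as in Lemma 9.
3. Choose $\zeta$ in the range allowed in Section B.2, with $\zeta'^2\le\delta/3$.
4. Choose $d_0$ so that the failure probability in Lemma 10 is at most $\delta/3$.

These choices depend neither on the method nor on $N$. Lemma 11 completes the proof. ∎

## Appendix C. Proofs for Section 5 (beyond uniform sampling)

### C.1 Proof of Theorem 7 (two-choice SAGA)

Position $j$ is selected with probability $p_j=(2j-1)/n^2$. Put
$$P_j=\sum_{l\ge j}p_l=1-\frac{(j-1)^2}{n^2},\qquad\tau_j=\frac1{P_j}\sum_{l\ge j}\frac1{np_l},$$
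with $P_{n+1}=\tau_{n+1}=0$. Assign the value $\tau_j$ to the index currently in position $j$.

That index stays in place without being refreshed with probability $1-P_j$, and moves to position $j+1$ with probability $P_{j+1}$. Otherwise it is refreshed. Thus
$$\sigma_j=(1-P_j)\tau_j+P_{j+1}\tau_{j+1}=\tau_j-\frac1{np_j},$$
which is (2.1). Since $p_l$ increases with $l$,
$$np_j\tau_j\le\frac{n-j+1}{P_j}=\frac{n^2}{n+j-1}\le n,$$
so we may take $m_2=n$.

Exchanging the order of summation and expanding $1/P_j$ as a geometric series gives
$$\frac1n\sum_j\tau_j=\sum_{s\ge0}\sum_{l=1}^n\frac1{2l-1}\sum_{j=0}^{l-1}\Big(\frac jn\Big)^{2s}.$$
The term $s=0$ is $\sum_l\frac l{2l-1}\le\frac n2+\frac{1+\ln n}2$. For $s\ge1$, the midpoint inequality for convex functions gives
$$\sum_{j=1}^{l-1}j^{2s}\le\frac{(l-\frac12)^{2s+1}}{2s+1},\qquad\sum_{l=1}^n\big(l-\tfrac12\big)^{2s}\le\frac{n^{2s+1}}{2s+1}.$$
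The term with index $s$ is therefore at most $n/(2(2s+1)^2)$. Since $\sum_{s\ge0}(2s+1)^{-2}=\pi^2/8$, we obtain the stated $m_1$. The cost follows from Theorem 4. ∎

### C.2 Proof of Theorem 8 (block-separable components)

(i) By Jensen's inequality, $B$ is $L$-Lipschitz, so the resolvent in (4) is well defined as in Section 2. Block separability and the equation for $r_*$ give
$$\eta^2\,\mathbb E[\|\Delta_k\|^2\mid\mathcal F_k]\le\eta^2L^2\sum_i\|x_k^{(i)}-(w_i^k)^{(i)}\|^2=\Big(\frac1n-r_*\Big)\|x_k-\tilde w^k\|^2.$$
The proof of Lemma 3 now applies with $a_k\equiv1$ and the single reference point $\tilde w^k$ of weight $\frac1n-r_*$. It gives
$$\mathbb E[e_k(z_{k+1})\mid\mathcal F_k]\le(1-r_*)e_k(z_k)+\Big(\frac1n-r_*\Big)e_k(\tilde w^k)-2r_*\|x_k-x^*\|^2.$$
One uniformly chosen block of $\tilde w^k$ is replaced by the same block of $x_k$, so
$$\mathbb E[e_k(\tilde w^{k+1})\mid\mathcal F_k]=\Big(1-\frac1n\Big)e_k(\tilde w^k).$$
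Adding the two relations shows that $\|z_k-x^*\|^2+\|\tilde w^k-x^*\|^2$ contracts by $1-r_*$ in conditional expectation. Convexity gives the claim.

(ii) We use a direct sum, as in Lan and Zhou (2018). Apply Theorem 5 with one component and constants $(L/\sqrt n,\mu)$. By (5), this leaves $q$ unchanged. Draw $n$ independent instances $(A^{(i)},B^{(i)})$ from the resulting distribution. Let $A=\bigoplus_iA^{(i)}$, and let $B_i(x)$ equal $nB^{(i)}(x^{(i)})$ in block $i$ and zero elsewhere. This instance is block-separable, and $\|x^*\|^2=n$.

Let $N_i$ be the expected number of rounds with $i\in\Omega_t$, so that $\sum_iN_i\le N$. If the other blocks are regarded as internal randomness, the method becomes a method for $(A^{(i)},B^{(i)})$ with expected cost $N_i$. With a single component, every method has uniform sampling. Theorem 5 and convexity therefore give
$$\frac{\mathbb E\|\hat x-x^*\|^2}{\|x^*\|^2}\ge\frac1n\sum_iq^{2+2N_i}-\delta\ge q^{2+2N/n}-\delta.$$
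Since $\delta>0$ is arbitrary, (ii) follows. The bounds on the cost follow as in (6). ∎
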